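# Remote Estimation of Multi-Dimensional Sources with Implicit Information and Unreliable Feedback: Stability Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a multi-dimensional time-invariant Gauss–Markov source can be estimated with bounded mean square error over an i.i.d. packet-erasure channel whose acknowledgements are also erased. We use the model of Soleymani, Assaad and Baras, in which the monitor can tell a lost packet from an idle slot. For every detectable source, forward error rate in $(0,1)$, backward error rate and duty-cycle limit, we reduce the question to a deterministic deadline game. If the game can be won with a margin, the error can be kept bounded. If it cannot be won, the optimal loss grows exponentially. We solve the game in closed form, for every state matrix, when only deliveries are acknowledged. This covers perfect and absent feedback. When losses are acknowledged too, we give explicit inner and outer bounds, and an exact convex formula provided that the duty cycle is at most $1/2$ and no eigenvalue lies in a specified annulus. In that regime, negative acknowledgements lower the required information rate exactly when at least two distinct eigenvalue moduli are too large to be handled by packets alone.

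## I. Introduction

A sensor in a networked system informs a remote monitor in two ways: through the contents of its packets, and through the times at which it tries to send them. Soleymani, Assaad and Baras [1] proposed a model containing both kinds of information, with a multi-dimensional source and erasures in both directions, and asked for its fundamental limits. The first such limit is the boundary between bounded and unbounded error. This article locates that boundary.

The difficulty lies in making the two kinds of information cooperate. A delivered packet removes the monitor's uncertainty, but long runs of losses occur. The pattern of attempts is never lost, but carries at most one bit per slot. The pattern should describe what the monitor has missed, and unreliable feedback hides this from the sensor. For a multi-dimensional source, the sensor must also decide which mode to describe first, before knowing which will become urgent.

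### A. Related Work

Packet losses impose a critical error rate on Kalman filtering [2]. If the sensor sends its own estimate in every slot, the error is bounded when the loss probability times the squared spectral radius is below one [3]. Data-rate theorems give conditions involving all unstable eigenvalues, for fixed rates [4] and random rates [5]. Information carried by silence or timing has been quantified in [6], [7].

Sahai and Mitter [8] characterised stabilisation of vector plants through an anytime rate region defined with noiseless feedback. They also related the estimation of scalar unstable sources to anytime communication [9]. Sahai studied delay exponents with perfect feedback [10], and with specially designed feedback over an erasure link [11].

Detected losses appear in the estimation problems of Ward and Martins [12] and Vasconcelos and Martins [13]. The latter showed that they can make asymmetric scheduling optimal. Decision problems with imperfect acknowledgements are treated in [1], [14]–[16]. To our knowledge, none of these works gives the stability region of a vector source when packets and implicit information are combined under unreliable feedback.

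We borrow three tools: the recursive quantisation of checkpoints from [9], the change of channel law used in error-exponent converses such as [10], and the aiming argument of Blackwell [17] and Krasovskii and Subbotin [18].

### B. Contributions and Outline

Theorem 1 shows that, up to the boundary, stability in this non-classical team problem is equivalent to winning a deterministic game with perfect information. The source enters the game only through the moduli and multiplicities of its eigenvalues. The converse covers all causal policies, including randomised and nonlinear ones.

Theorem 2 solves the game when only deliveries are acknowledged. Theorem 3 bounds its solution when losses are acknowledged too, and solves it for duty cycles at most $1/2$ and spectra avoiding an annulus. As a by-product, the optimality claim of [1, Theorem 1] cannot hold as stated.

Section II states the problem and Section III the results. Sections IV–VI contain a discussion, special cases and an example. Section VII concludes, and the Appendix contains the proofs.

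### C. Preliminaries

Logarithms are natural unless a base is shown. We write $H(p)=-p\log p-(1-p)\log(1-p)$, and use $\mathsf H$ for entropy (differential for continuous variables) and $\mathsf I$ for mutual information. Floors and positive parts act componentwise. We use the standard bounds
$$
(\tau+1)^{-1}e^{\tau H(\nu/\tau)}\le \binom{\tau}{\nu}\le e^{\tau H(\nu/\tau)}. \tag{1}
$$

## II. Problem Statement

### A. Source Model

The source is
$$
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\qquad x_k\in\mathbb R^n .
$$

**Assumption 1.** The vectors $x_0,w_k,v_k$ are independent and Gaussian. The noises have zero mean and covariances $W\succ0$ and $V\succ0$. The pair $(A,C)$ is detectable.

Let $e^{L_1}>\dots>e^{L_J}\ge1$ be the distinct eigenvalue moduli of $A$ that are at least one, and let $d_i$ be their total algebraic multiplicities. We assume $J\geq1$. In suitable real coordinates, $A=\operatorname{diag}(A_1,\dots,A_J,A_{J+1})$, where $A_{J+1}$ is Schur stable (possibly absent) and
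$$
\|A_i^k\|=e^{L_ik+o(|k|)}\quad\text{as }k\to\pm\infty,\qquad i\le J. \tag{2}
$$
We call the $i$th group of coordinates *mode $i$*. Jordan blocks and complex eigenvalues are allowed.

### B. Channel Model

In slot $k$, the encoder makes an attempt ($u_k=1$) or stays idle ($u_k=0$). An attempt carries a real vector of the encoder's choice. Let $\gamma_k,\theta_k\in\{0,1\}$ be independent of one another, across time and of the source, with
$$
\mathsf P(\gamma_k=0)=\lambda\in(0,1),\qquad \mathsf P(\theta_k=0)=\rho\in[0,1].
$$
At time $k+1$, the decoder learns $u_k$ and $u_k\gamma_k$, and receives the vector if $u_k\gamma_k=1$. After an attempt, the encoder observes a feedback symbol at time $k+1$, under one of two protocols.

* *Two-sided acknowledgements*, as in [1]. If $\theta_k=1$, the symbol is positive when $\gamma_k=1$ and negative when $\gamma_k=0$. If $\theta_k=0$, it is blank.
* *One-sided acknowledgements.* The symbol is positive if $\gamma_k\theta_k=1$, and blank otherwise.

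**Remark 1.** For $\rho\in\{0,1\}$, the two protocols give the encoder the same information. We regard these cases as one-sided, and reserve "two-sided" for $0<\rho<1$.

### C. A Team Decision-Making Problem

The encoder acts causally on its measurements and feedback. The decoder forms $\hat x_k$ causally from the forward channel. Both may randomise. We allow a duty-cycle limit $\bar p\in(0,1]$ with burst allowance $b\geq 0$: almost surely,
$$
\sum_{k\in I}u_k\le\bar p\,|I|+b\quad\text{for every interval } I. \tag{3}
$$
For fixed $\alpha\ge0$, let
$$
\Phi_N^\star=\inf\ \mathsf E\sum_{k=0}^N\big(\alpha u_k+|x_k-\hat x_k|^2\big),
$$
where the infimum is over policy profiles satisfying (3). For $\bar p=1$, the constraint is void and we recover the objective of [1].

**Definition 1.** The source is *trackable* if, for some $b$, a single infinite-horizon profile satisfies (3) and $\sup_k\mathsf E|x_k-\hat x_k|^2<\infty$. In that case $\Phi_N^\star=\mathcal O(N)$. The source is *exponentially untrackable* if $\liminf_N N^{-1}\log\Phi_N^\star>0$ for every $b$.

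## III. Main Results

Put
$$
\ell=\tfrac12\log\frac1\lambda,\qquad \mu=\rho+(1-\rho)\lambda,\qquad \kappa=\tfrac12\log\frac1\mu .
$$
Here $\mu$ is the probability that an attempt brings no positive symbol. For one-sided acknowledgements, define the set of *moves* as $\mathcal M=\{(\kappa,\ell)\}$. For two-sided acknowledgements, let $\mathcal M=\{(f(\beta),g(\beta)):\beta\in[0,1]\}$, where
$$
f(\beta)=\frac\beta2\log\frac\beta\rho+\frac{1-\beta}2\log\frac{1-\beta}{(1-\rho)\lambda},\qquad g(\beta)=f(\beta)+\ell\beta .
$$
Consider many attempts, of which a fraction $\beta$ bring blanks. Then $2f(\beta)$ is the probability exponent for seeing this fraction with no positive symbol, and $2g(\beta)$ is the exponent for seeing it with no delivery.

Both functions are strictly convex. The minimum of $f$ is $\kappa$, attained at $\beta_0=\rho/\mu$. The minimum of $g$ is $\ell$, attained at $\rho<\beta_0$. Under either protocol, every move satisfies
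$$
\kappa\le f\le g,\qquad \ell\le g. \tag{4}
$$

**Definition 2 (Deadline game).** The game $\mathcal G(L)$ is played in rounds $t=1,2,\dots$. In round $t$:

1. For each $i\le J$, a job $(i,t)$ of size $d_iL_i$ is released.
2. An adversary announces a move $(f_t,g_t)\in\mathcal M$.
3. A scheduler chooses $p_t\in[0,\bar p]$ and divides at most $H(p_t)$ units of service among the released jobs.

Job $(i,s)$ is *due* in round $t\ge s$ if
$$
L_i(t-s)>S(s,t):=\sum_{j<s}p_jf_j+\sum_{j=s}^tp_jg_j. \tag{5}
$$
The scheduler *wins* if it has a strategy under which, for all move sequences, every job due in a round is complete by the end of that round.

We write $\mathcal G(L+\delta)$ for the game with every $L_i$ replaced by $L_i+\delta$.

**Theorem 1.** *Let Assumption 1 hold, with $\lambda\in(0,1)$, $\rho\in[0,1]$, $\bar p\in(0,1]$ and either protocol.*

*(i) If the scheduler wins $\mathcal G(L+\delta)$ for some $\delta>0$, the source is trackable.*

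*(ii) If the scheduler does not win $\mathcal G(L)$, the source is exponentially untrackable.*

*Proof.* For (i), jobs become quantised increments of the source, written into the pattern of attempts. For (ii), conditional mutual informations turn any profile with subexponential loss into a winning strategy. The details are in Appendices C and B, respectively. ∎

**Remark 2.** The two parts leave only a boundary undecided. Suppose that $(A,C)$ is observable, and consider the matrices $cA$, $c>0$. A win for $c'A$ gives a win with margin $\log(c'/c)$ for every $c<c'$. Hence there is a critical value of $c$ below which the source is trackable and above which it is exponentially untrackable.

To solve the game, define
$$
R(p;\kappa)=\sum_{i:\,L_i>p\ell}d_iL_i\,\frac{L_i-p\ell}{L_i-p\ell+p\kappa}. \tag{6}
$$

**Theorem 2.** *In the setting of Theorem 1, let the acknowledgements be one-sided. The scheduler wins $\mathcal G(L)$ if and only if $R(p;\kappa)\le H(p)$ for some $p\in[0,\bar p]$. Consequently, the source is*

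* *trackable if $R(p;\kappa)<H(p)$ for some $p\in(0,\bar p)$;*
* *exponentially untrackable if $R(p;\kappa)>H(p)$ for all $p\in[0,\bar p]$.*

For two-sided acknowledgements, define
$$
\psi_i(r,\beta)=\max\big\{L_i-r\bar pf(\beta),\ r\big(L_i-\bar pg(\beta)\big)\big\}
$$
and the convex minimisation problem
$$
R^\pm=\min_{r_1,\dots,r_J\ge0}\ \max_{\beta\in[\rho,\beta_0]}\ \sum_{i:\,L_i>\bar p\ell}d_i\,\psi_i(r_i,\beta). \tag{7}
$$

**Theorem 3.** *In the setting of Theorem 1, let the acknowledgements be two-sided.*

*(i) The source is trackable if $R(p;\kappa)<H(p)$ for some $p\in(0,\bar p)$. It is exponentially untrackable if $R(p;(1-\rho)\ell)>H(p)$ for all $p\in[0,\bar p]$.*

*(ii) Suppose that $\bar p\le1/2$ and that no $L_i$ lies in $[\bar p\ell,\bar pg(\beta_0))$. The scheduler wins $\mathcal G(L)$ if and only if $R^\pm\le H(\bar p)$. The source is trackable if $R^\pm<H(\bar p)$, and exponentially untrackable if $R^\pm>H(\bar p)$.*

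*(iii) Under the hypotheses of (ii), $R^\pm\le R(\bar p;\kappa)$. The inequality is strict if and only if at least two of the distinct numbers $L_i$ exceed $\bar p\ell$.*

Theorems 2 and 3 are proved in Appendix A.

## IV. Discussion

Formula (6) has a direct reading. At attempt rate $p$, the pattern of attempts carries $H(p)$ nats per slot. Modes with $L_i<p\ell$ are handled by packets alone. Every faster mode needs a share of its entropy rate $d_iL_i$ to be carried by the pattern. This share increases as feedback deteriorates, and reaches one when feedback disappears.

Theorem 3(iii) describes an effect with no scalar counterpart. Negative symbols indicate how long the decoder may have been without a packet, and different modes are most exposed to outages of different lengths. The encoder can therefore shift service between modes as it observes the feedback. With a single modulus, there is nothing to shift.

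The results also bear on [1, Theorem 1], which asserts global optimality of the decoder
$$
\hat x_{k+1}=A\hat x_k+u_k\gamma_kA(\check x_k-\hat x_k),\qquad \hat x_0=\mathsf Ex_0,
$$
where $\check x_k$ is the encoder's Kalman estimate. The event $\gamma_0=\dots=\gamma_{k-1}=0$ has probability $\lambda^k$ and is independent of the source. On it, $\hat x_k=\mathsf Ex_k$. Under any scheduling policy, this decoder therefore has error at least $\lambda^k\operatorname{tr}\operatorname{cov}(x_k)$.

For $A=1.5$, $C=1$ and $\lambda=0.8$, this bound grows like $1.8^k$. Yet $R(1/2;\kappa)\le\log1.5<H(1/2)$, so $\Phi_N^\star=\mathcal O(N)$ for $\bar p=1$ and every $\rho$. The asserted optimality thus fails for large $N$. Step 2.3 of the proof in [1] treats the decoder's offset as independent of the innovations, whereas it depends on them through the pattern of attempts.

## V. Special Cases

### A. Reliable Feedback

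For $\rho=0$, we have $\kappa=\ell$, and the condition of Theorem 2 becomes
$$
\sum_i d_i(L_i-p\ell)^+<H(p).
$$
Packets reduce the demand of every mode simultaneously. For a scalar source with $\bar p=1$, the critical gain is $\exp\max_p\{H(p)+p\ell\}=1+\lambda^{-1/2}$.

### B. No Feedback

For $\rho=1$, we have $\kappa=0$, and the condition becomes
$$
\sum_{i:\,L_i>p\ell}d_iL_i<H(p).
$$
Each mode is carried wholly by packets or wholly by the pattern, and no coding scheme enlarges the region by splitting a mode between them. For a scalar source with $\bar p=1$, the critical gain is $\max\{2,\lambda^{-1/2}\}$. A vector source can still benefit from both resources, as the next example shows.

## VI. Numerical Analysis

Take $A=\operatorname{diag}(1.8,1.35)$, $C=I$ and $\lambda=0.4$. The decoder of [1] diverges because $\lambda\cdot1.8^2>1$. One bit per slot is also insufficient on its own, because $\det A>2$. Theorem 2 gives the following critical duty cycles for one-sided acknowledgements.

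| Backward error rate $\rho$ | 0 | 0.4 | 1 |
|---|---|---|---|
| Critical duty cycle (rounded) | 0.30 | 0.38 | 0.66 |

In the last column, packets carry the second mode and the pattern carries the first.

For two-sided acknowledgements with $\lambda=\rho=\bar p=0.4$, the annulus excluded in Theorem 3(ii) consists of the moduli between approximately 1.201 and 1.226.

## VII. Conclusions

We characterised, up to its boundary, the mean-square stability region of multi-dimensional remote estimation with detected losses and unreliable feedback. The characterisation is explicit for one-sided acknowledgements, and for two-sided acknowledgements under the hypotheses of Theorem 3(ii). In the remaining two-sided cases, Theorem 1 is still exact, but our explicit conditions are only the bounds of Theorem 3(i). We have not determined the optimal finite loss inside the region. Our codes use long blocks and are not designed to minimise it.

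## Appendix: Derivation of Main Results

### A. Solution of the Game

**Lemma 1.** *Suppose that the only move is $(\kappa,\ell)$, for arbitrary $0\le\kappa\le\ell$. The scheduler wins if and only if $R(p;\kappa)\le H(p)$ for some $p\in[0,\bar p]$. If it wins and $\kappa=0$, it can do so by serving each job either entirely at release or never.*

*Proof.* For $L_i>p\ell$, put $\phi_i=(L_i-p\ell)/(L_i-p\ell+p\kappa)\in(0,1]$. Then
$$
L_i(t-s)-p\kappa s-p\ell(t-s)=(L_i-p\ell+p\kappa)(\phi_it-s). \tag{8}
$$

Suppose that $R(p;\kappa)\le H(p)$. Choose $p_t=p$, and serve each mode with $L_i>p\ell$ in order of release at rate $d_iL_i\phi_i$. Since $S(s,t)\ge p\kappa s+p\ell(t-s)$, a due job has $L_i>p\ell$ and $s<\phi_it$. It is therefore complete. If $\kappa=0$, every $\phi_i$ equals one, which gives the last claim.

Conversely, take a winning play. Put $P_t=\sum_{j\le t}p_j$ and $p=\liminf P_t/t$, and let $t\to\infty$ along a sequence attaining this limit. Uniformly in $s\le t$, we have $P_{s-1}\ge ps-o(t)$. Hence
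$$
S(s,t)=\ell P_t-(\ell-\kappa)P_{s-1}\le p\kappa s+p\ell(t-s)+o(t).
$$
By (8), all jobs with $L_i>p\ell$ and $s\le\phi_it-o(t)$ are due. Their total size is $tR(p;\kappa)-o(t)$. By concavity, the total service is at most $tH(P_t/t)$. Thus $R(p;\kappa)\le H(p)$. ∎

**Proof of Theorem 2.** Lemma 1 solves the game, and Theorem 1(ii) gives the negative statement.

Suppose that $R(p;\kappa)<H(p)$ with $0<p<\bar p$. Since $R$ is nonincreasing in $p$, we can increase $p$ slightly so that the inequality persists and $p\ell\notin\{L_i\}$. Then (6) is continuous in $L$ at this point, so the scheduler wins $\mathcal G(L+\delta)$ for small $\delta$. Apply Theorem 1(i). ∎

**Proof of Theorem 3.**

*Part (i).* By (4), the constant strategy of Lemma 1 for the move $(\kappa,\ell)$ also wins against all moves in $\mathcal M$. Conversely, the adversary may always choose $\beta=\rho$, which is the move $((1-\rho)\ell,\ell)$. Conclude as in Theorem 2.

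*Part (ii), sufficiency.* Write $p=\bar p$ and choose $p_t=p$. Jobs with $L_i\le p\ell$ are never due. In the rest of this proof, $i$ ranges over the other modes. By hypothesis,
$$
L_i\ge pg(\beta_0)\ge pg(\beta)\quad\text{for }\beta\in[\rho,\beta_0]. \tag{9}
$$
Thus $\psi_i\ge0$ on this interval. The minimum in (7) is attained, because $\psi_i(r,\rho)\to\infty$ as $r\to\infty$. Let $(r_i)$ be a minimiser, and suppose that $R^\pm\le H(p)$.

In round $j$, let $\beta_j'$ be the point of $[\rho,\beta_0]$ nearest to the adversary's choice. This replacement increases neither $f$ nor $g$. Offer mode $i$ the service $d_i\psi_i(r_i,\beta_j')$, in order of release. The total is at most $H(p)$.

Suppose that job $(i,s)$ is incomplete after round $t\ge s$. Let $a\le s$ be the last round at whose start all earlier jobs of mode $i$ were complete. All service offered to this mode in rounds $a,\dots,t$ went to jobs $a,\dots,s$. Therefore
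$$
L_i(s-a+1)>\sum_{j=a}^s(L_i-r_ipf_j)+\sum_{j=s+1}^tr_i(L_i-pg_j).
$$
This forces $r_i>0$ and
$$
L_i(t-s)<p\sum_{j=a}^sf_j+p\sum_{j=s+1}^tg_j\le S(s,t).
$$
The job is therefore not due, and the scheduler wins.

*Part (ii), necessity.* Let $\pi$ range over the weakly compact convex set of probability measures on $[\rho,\beta_0]$. The function $\sum_id_i\int\psi_i(r_i,\beta)\,d\pi$ is continuous, convex in $(r_i)$ and linear in $\pi$. The minimax theorem [19] gives
$$
R^\pm=\max_\pi\sum_id_i\inf_{r\ge0}\int\psi_i(r,\beta)\,d\pi .
$$
Represent $\pi$ as the law of $\beta(x)$, where $x$ is uniform on $[0,1]$ and $\beta(\cdot)$ is nonincreasing. Define
$$
G_i(x)=L_i(1-x)-p\int_0^xf(\beta(z))\,dz-p\int_x^1g(\beta(z))\,dz .
$$
Its derivative is $-(L_i-p\ell\beta(x))<0$ almost everywhere. Also $G_i(0)\ge0$ by (9), and $G_i(1)<0$. Let $\phi_i(\pi)$ be its unique zero.

Use the first entry of the maximum in $\psi_i$ for $x\le\phi_i(\pi)$, and the second for larger $x$. This gives
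$$
\int\psi_i(r,\beta)\,d\pi\ge L_i\phi_i(\pi)+rG_i(\phi_i(\pi))=L_i\phi_i(\pi).
$$
The first entry minus the second equals $L_i-r(L_i-p\ell\beta(x))$, which is nonincreasing in $x$. Equality therefore holds for $r=L_i/(L_i-p\ell\beta(\phi_i(\pi)))$. Hence
$$
R^\pm=\max_\pi\sum_id_iL_i\phi_i(\pi). \tag{10}
$$

Take a maximising $\pi$ and a large $t$. Let the adversary choose $\beta(j/t)$ in round $j\le t$. Since $p_j\le p$, comparison with Riemann sums gives
$$
L_i(t-s)-S(s,t)\ge tG_i(s/t)-\mathcal O(1).
$$
Jobs of total size at least $tR^\pm-o(t)$ are thus due in round $t$. Since $p\le1/2$, the total service is at most $tH(p)$. A win requires $R^\pm\le H(p)$.

If $R^\pm<H(p)$, this inequality and the spectral hypothesis persist for $L+\delta$ with small $\delta$. Theorem 1 completes (ii).

*Part (iii).* Let $\phi_i$ be as in Lemma 1. By (4) and (8), $G_i(\phi_i)\le0$, so $\phi_i(\pi)\le\phi_i$. Equality holds exactly when, almost everywhere, $\beta(x)=\beta_0$ for $x<\phi_i$ and $\beta(x)=\rho$ for $x>\phi_i$. This can be arranged for one mode. It cannot be arranged for two, since $\kappa>0$ makes the $\phi_i$ distinct. The maximum in (10) is attained, so the claim follows. ∎

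### B. Proof of Theorem 1(ii)

Suppose that $\liminf_N N^{-1}\log\Phi_N^\star\le0$ for some $b$. We construct a winning strategy.

A strategy assigns an action from a compact set to each finite history of moves. The requirement that a job be complete or not due is a closed condition. By Tychonoff's theorem, it suffices to meet all requirements on an arbitrary finite prefix-closed set $\mathcal T$ of histories. Let $K$ be the greatest length of a history in $\mathcal T$.

Along a sequence $\tau=\lfloor N/K\rfloor\to\infty$, there are profiles satisfying (3) with
$$
\mathsf E|x_k-\hat x_k|^2\le e^{o(\tau)},\qquad k\le K\tau. \tag{11}
$$
Realise their randomisation by independent seeds. Block $j$ consists of slots $(j-1)\tau,\dots,j\tau-1$. Put $\omega_j=w_{(j-1)\tau}$, let $\omega_{j,i}$ be its component in mode $i$, and let $\omega=(\omega_1,\dots,\omega_K)$.

*Step 1: changing the channel law.* For each nonempty $h\in\mathcal T$, draw $\tau$ independent feedback symbols for its last block. In the one-sided case, they are all blank. In the two-sided case, each is blank with probability $\beta$ and negative otherwise, where $\beta$ specifies the last move of $h$.

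Run the encoder along every history, using the same source and seeds. Show it the symbol of a slot whenever it makes an attempt in that slot. For a history $h$ of length $t$, this gives a pattern $U_h\in\{0,1\}^{t\tau}$ extending the pattern of its parent. Let $p_h$ be the fraction of attempts in its last block. Let $S_h(s,t)$ be (5) evaluated with these fractions along $h$.

For each $s\le t$, complete this to a run of the whole system as follows.

* For an attempt with a blank symbol in a block before $s$, draw the forward outcome independently from its true conditional law given a blank.
* Declare every other attempt lost.

Let $e_{h,s}$ be the decoder's error at time $t\tau$ in this run. The pattern $U_h$ does not depend on $s$.

The law $\mathsf Q$ of the run (source, seeds and outcomes of attempts) has a density $Z$ with respect to the true law $\mathsf P$. Its logarithm is a sum over attempts, with the following terms.

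| Outcome | Blocks before $s$ | Blocks $s,\dots,t$ |
|---|---|---|
| One-sided, blank | $\log(1/\mu)$ | $\log(1/\lambda)$ |
| Two-sided, blank | $\log(\beta/\rho)$ | $\log(\beta/(\rho\lambda))$ |
| Two-sided, negative | $\log\frac{1-\beta}{(1-\rho)\lambda}$ | $\log\frac{1-\beta}{(1-\rho)\lambda}$ |

Each attempt is decided before its symbol is seen. Under $\mathsf Q$, the terms in block $j$ therefore have conditional mean $2f_j$ for $j<s$ and $2g_j$ for $j\ge s$. The centred terms are bounded martingale differences, so $\log Z=2\tau S_h(s,t)+o(\tau)$ in probability.

By (11), $\mathsf E_{\mathsf Q}[|e_{h,s}|^2/Z]\le e^{o(\tau)}$. Markov's inequality now gives a sequence $\varepsilon_\tau\to0$ such that, with probability tending to one,
$$
|e_{h,s}|\le e^{\tau(S_h(s,t)+\varepsilon_\tau)},\qquad p_h\le\bar p+b/\tau,\qquad|\omega|\le\tau \tag{12}
$$
for all of the finitely many pairs $(h,s)$. The middle bound follows from (3) and absolute continuity.

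*Step 2: extracting a schedule.* All other primitive random variables are independent of $\omega$. Fix their values so that (12) has probability at least $1/2$ over $\omega$. The vector $(p_h)_{h\in\mathcal T}$ takes at most $(\tau+1)^{|\mathcal T|}$ values. Hence there is an event of probability at least $\frac12(\tau+1)^{-|\mathcal T|}$ on which (12) holds and every $p_h$ is constant. Condition on this event from now on.

The vector $\omega$ now has density at most $\tau^{\mathcal O(1)}$ and support in a ball of radius $\tau$. Order its components $\omega_{s,i}$ first by $s$ and then by $i$, including the stable mode. Let $\omega_{<(s,i)}$ denote the predecessors of $\omega_{s,i}$.

By the support bound, each conditional entropy $\mathsf H(\omega_{s,i}\mid\omega_{<(s,i)})$ is at most $\mathcal O(\log\tau)$. By the density bound, their sum is at least $-\mathcal O(\log\tau)$. Therefore
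$$
\mathsf H(\omega_{s,i}\mid\omega_{<(s,i)})\ge-\mathcal O(\log\tau). \tag{13}
$$

Define the cumulative service of job $(i,s)$ at history $h$ by
$$
\sigma_h(i,s)=\tau^{-1}\,\mathsf I(\omega_{s,i};U_h\mid\omega_{<(s,i)}).
$$
It vanishes for $s>t$, since $U_h$ is a function of $\omega_1,\dots,\omega_t$. It is nondecreasing along histories, since the patterns extend one another.

By the chain rule, its sum over all components is $\mathsf H(U_h)/\tau$. The last block of $U_h$ has exactly $\tau p_h$ ones. By (1), the sum therefore increases by at most $H(p_h)$ from the parent of $h$ to $h$. Thus $\sigma$ respects both the release times and the service budget.

*Step 3: checking the deadlines.* In run $(h,s)$, every delivered packet was sent before block $s$. The decoder's estimate is consequently a function of $(\omega_1,\dots,\omega_{s-1},U_h)$. Mode $i\le J$ of $x_{t\tau}$ equals a fixed vector plus
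$$
\sum_{j\le t}A_i^{(t-j+1)\tau-1}\omega_{j,i}.
$$
Solving for $\omega_{s,i}$, we obtain a function $\hat\omega$ of $(\omega_1,\dots,\omega_{s-1},U_h)$ such that
$$
\omega_{s,i}-\hat\omega=A_i^{1-(t-s+1)\tau}e_{h,s}^{(i)}-\sum_{j=s+1}^tA_i^{-(j-s)\tau}\omega_{j,i}.
$$
By (2) and (12), the norm of this difference is at most
$$
\exp\Big(\tau\big(-L_i+[S_h(s,t)-L_i(t-s)]^++o(1)\big)\Big).
$$
The entropy of $\omega_{s,i}$ given $(\omega_{<(s,i)},U_h)$ is at most the logarithm of the volume of a $d_i$-dimensional ball with this radius. With (13), this gives
$$
\sigma_h(i,s)\ge d_iL_i-d_i[S_h(s,t)-L_i(t-s)]^+-o(1).
$$

Pass to a subsequence along which all the bounded quantities $p_h$ and $\sigma_h(i,s)$ converge. In the limit, $p_h\le\bar p$ and every due job has service at least $d_iL_i$. This meets all requirements on $\mathcal T$. ∎

### C. Proof of Theorem 1(i)

Fix a winning strategy for $\mathcal G(L+\delta)$. In the game, the scheduler sees a move before choosing its rate. The encoder must choose first. The next lemma removes this difference.

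**Lemma 2.** *Let moves $(f_t,g_t)\in\mathcal M$ be revealed sequentially. Before seeing move $t$, one can choose $p_t\in[0,\bar p]$ and generate round $t$ of a virtual play $(\tilde f_t,\tilde g_t,\tilde p_t)$ of the winning strategy so that, componentwise,*
$$
\sum_{j=s}^t(\tilde a_j-a_j)\le c\sqrt t\qquad\text{for all }s\le t.
$$
*Here $a_j=(p_jf_j,p_jg_j,H(p_j))$, the vector $\tilde a_j$ is its virtual counterpart, and $c$ depends only on $\mathcal M$.*

*Proof.* Put $q_0=0\in\mathbb R^3$ and $q_t=(q_{t-1}+\tilde a_t-a_t)^+$. Write $q_{t-1}=(q',q'',q''')$. Choose $(\tilde f_t,\tilde g_t)$ to minimise $q'f+q''g$ over the compact set $\mathcal M$, and let the strategy reply with $\tilde p_t$. Choose $p_t$ to maximise $p(q'\tilde f_t+q''\tilde g_t)+q'''H(p)$ over $[0,\bar p]$. Whatever the real move is,
$$
q_{t-1}\cdot\tilde a_t\le p_t(q'\tilde f_t+q''\tilde g_t)+q'''H(p_t)\le q_{t-1}\cdot a_t .
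$$
Hence $|q_t|^2\le|q_{t-1}|^2+c^2$, where $c$ bounds $|\tilde a_t-a_t|$. The sum in the statement is at most $q_t$. ∎

Put $\Lambda_i=L_i+\delta/2$. Choose $\eta\in(0,1)$ such that
$$
\Lambda_i<(1-\eta)(L_i+\delta)\quad\text{for all }i\le J, \tag{14}
$$
and put $\eta'=\eta H(\bar p/2)/2$. We again use blocks of length $\tau$, which will be large and fixed. Below, $c$ denotes constants independent of $\tau$ and time, whereas $c_\tau$ may depend on $\tau$.

*Step 1: quantising the source.* Under Assumption 1, the Kalman estimate $\check x_k$ has bounded error covariance. It satisfies $\check x_{k+1}=A\check x_k+\zeta_{k+1}$, where $\check x_0,\zeta_1,\zeta_2,\dots$ are independent Gaussian vectors with bounded second moments [20]. It suffices to track $\check x_k$. Its stable mode has bounded second moment and can be estimated by zero.

Fix a mode $i\le J$, and suppress its index where possible. Put $X_j=\check x^{(i)}_{(j-1)\tau}$ for $j\ge1$, and $X_0=0$. Then $X_j=A_i^\tau X_{j-1}+Z_j$ with independent Gaussian $Z_j$. By (2), for large $\tau$,
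$$
\|A_i^\tau\|\le e^{\Lambda_i\tau},\qquad\mathsf E|Z_j|^2\le e^{2\Lambda_i\tau}.
$$
Define the integer vectors
$$
\xi_j=\lfloor X_j\rfloor,\qquad D_j=\xi_j-\lfloor A_i^\tau\xi_{j-1}\rfloor .
$$
The encoder knows them at the start of block $j$. The pair $(\xi_{j-1},D_j)$ determines $\xi_j$, and $|D_j|\le|Z_j|+ce^{\Lambda_i\tau}$.

Let $M_i$ be the least power of two that is at least $e^{\Lambda_i\tau}$. Divide $D_j$ by $M_i$ componentwise. The remainder is the *main word* $(i,j)$. By (14), for large $\tau$, its length in bits is
$$
b_i=d_i\log_2M_i\le(1-\eta)\,d_i(L_i+\delta)\,\tau/\log2. \tag{15}
$$
The quotients of all modes, written in signed unary, form the self-delimiting *overflow word* $j$. Its length is at most
$$
\Theta_j=c\Big(1+\sum_ie^{-\Lambda_i\tau}|Z_j^{(i)}|\Big).
$$
The $\Theta_j$ are independent. Each of their exponential moments is bounded uniformly in $j$ and in large $\tau$.

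Let $k$ lie in block $t+1$, and let $1\le s\le t+1$. The prediction error $E_{s,k}=\check x_k^{(i)}-A_i^{k-(s-2)\tau}\xi_{s-1}$ depends only on the source. By (2) and the Gaussian moment bounds,
$$
\big(\mathsf E|E_{s,k}|^4\big)^{1/2}\le c_\tau e^{2\Lambda_i\tau(t-s)}. \tag{16}
$$

*Step 2: the coding policies.* Every packet in block $j$ carries $\check x_{(j-1)\tau}$, so any delivery in that block reveals $\xi_j$. An *epoch* begins at block 1 and after every block containing a positive symbol. At the start of each epoch, restart the procedure of Lemma 2, with one round per block.

A block with no positive symbol supplies a real move. This is $(\kappa,\ell)$ in the one-sided case. In the two-sided case, it is $(f(\beta),g(\beta))$, where $\beta$ is the fraction of its attempts that brought blanks.

In a block with chosen rate $p_j$, the encoder makes exactly
$$
\nu_j=\big\lceil\tau\big((1-\eta)p_j+\eta\bar p/2\big)\big\rceil \tag{17}
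$$
attempts. For large $\tau$, we have $\nu_j\le\bar p\tau$, so (3) holds with $b=2\tau$. The positions of the attempts convey $\lfloor\log_2\binom\tau{\nu_j}\rfloor$ bits without error. By (1) and concavity of $H$, for large $\tau$ there is room for three fields:

1. A header of $\mathcal O(\log\tau)$ bits. It gives the number of blanks in the previous block and states whether that block contained a positive symbol.
2. A field of $\lceil\eta'\tau\rceil$ bits serving an overflow queue.
3. A field of at least $(1-\eta)\tau H(p_j)/\log2+\eta'\tau$ bits serving a main queue.

Both queues are first-in first-out, and unused space is padded. Overflow word $j$ joins its queue at the start of block $j$. That queue is never reset.

The main queue is emptied at the start of each epoch and is fed by the virtual play. Once a job has received a fraction $\chi$ of its size, capped at one, the first $\lfloor\chi b_i\rfloor$ bits of its main word have been appended. Bits are appended at the start of the corresponding block. From the headers, the decoder reproduces this bookkeeping and identifies every bit.

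We may index the channel variables by block and attempt number instead of by slot, without changing the law of the system. The numbers $\nu_j$, the delivery counts and the bookkeeping of the main queue are then functions of the channel variables alone. They are therefore independent of the source.

*Step 3: unsent words.* In this step, number the blocks from the start of an epoch. Suppose that blocks $1,\dots,t$ contain no positive symbol, and that main word $(i,s)$, $s\le t$, has not been completely sent after block $t$. We claim that
$$
(L_i+\delta)(t-s)\le S(s,t)+\varepsilon_t, \tag{18}
$$
where $S$ uses the real moves and rates. Here $\varepsilon_t=c(\sqrt t+t/\tau)$ if $\rho<1$, and $\varepsilon_t=0$ if $\rho=1$.

By (15), the number of bits appended in any blocks $a,\dots,t$ is at most
$$
\frac{(1-\eta)\tau}{\log2}\sum_{j=a}^tH(\tilde p_j)+Jt,
$$
where $Jt$ accounts for rounding. By Lemma 2 and the size of the third field, the backlog after block $t$ is at most $c\tau\sqrt t+Jt$. Each block can send at least $\eta'\tau$ bits. Hence everything appended up to block $t-\Delta_t$ is sent by the end of block $t$, for some integer $\Delta_t\le c(\sqrt t+t/\tau)$.

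It follows that either $t-s<\Delta_t$, or job $(i,s)$ was incomplete after virtual round $t-\Delta_t$. In the latter case it was not due then, so
$$
(L_i+\delta)(t-\Delta_t-s)\le\tilde S(s,t-\Delta_t)\le\tilde S(s,t)\le S(s,t)+c\sqrt t .
$$
Both cases give (18) for $\rho<1$.

For $\rho=1$, there is a single move. We dispense with Lemma 2, take $p_t=\tilde p_t$, and use the strategy in the last sentence of Lemma 1. There is no rounding, and the main queue empties in every block. An unsent word then corresponds to a job that is not due. This proves (18) with $\varepsilon_t=0$.

*Step 4: bounding the error.* Return to global block numbers, and let $k$ lie in block $t+1$. Using blocks $1,\dots,t$, the decoder computes every $\xi_j$ obtainable from $\xi_0$ or a delivered packet by adding successive known increments. Let $\xi_{s-1}$ be the latest one. The decoder predicts from it, with error $E_{s,k}$.

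If $s\le t$, at least one of the following events occurs.

* $O_{s,t}$: overflow word $s$ has not been completely sent after block $t$.
* $F_{s,t}$: no packet was delivered in blocks $s,\dots,t$, and main word $(i,s)$ has not been completely sent after block $t$.

The event $F_{s,t}$ is independent of the source. By (16) and the Cauchy–Schwarz inequality, the mean square error in mode $i$ is at most
$$
c_\tau\Big(1+\sum_{s\le t}e^{2\Lambda_i\tau(t-s)}\big(\mathsf P(O_{s,t})^{1/2}+\mathsf P(F_{s,t})\big)\Big). \tag{19}
$$

On $O_{s,t}$, there is $a\le s$ with $\sum_{j=a}^s\Theta_j>\eta'\tau(t-a+1)$. Fix $\vartheta>4\Lambda_1/\eta'$, and take $\tau$ so large that $\mathsf Ee^{\vartheta\Theta_j}\le\frac12e^{\vartheta\eta'\tau}$ for all $j$. Chernoff's bound, summed over $a$, gives $\mathsf P(O_{s,t})\le e^{-\vartheta\eta'\tau(t-s)}$. The overflow terms in (19) are thus bounded by a convergent geometric series.

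On $F_{s,t}$, blocks $s$ and $t$ belong to the same epoch. Split the event according to the start of that epoch, and renumber the blocks from there. There are at most $(\tau+1)^t$ possible lists of real moves, and only one in the one-sided case. Each list determines all the $p_j$ and $\nu_j$, and whether the word has been sent.

By (1), a block has move $(f_j,g_j)$ and no positive symbol with conditional probability at most $e^{-2\nu_jf_j}$. It has that move and no delivery with conditional probability at most $e^{-2\nu_jg_j}$. By (4) and (17), a given list therefore contributes to $\mathsf P(F_{s,t})$ at most
$$
\exp\Big(-2(1-\eta)\tau S(s,t)-\eta\bar p\tau\big(\kappa(s-1)+\ell(t-s+1)\big)\Big).
$$
For a list that leaves the word unsent, (14) and (18) give $\Lambda_i(t-s)\le(1-\eta)S(s,t)+\varepsilon_t$. Its contribution to the sum in (19) is thus at most
$$
\exp\Big(2\tau\varepsilon_t-\eta\bar p\tau\big(\kappa(s-1)+\ell(t-s+1)\big)\Big).
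$$

If $\rho<1$, then $0<\kappa\le\ell$. Summing over lists, over $s$ and over the age $t$ of the epoch gives at most
$$
\sum_{t\ge1}t\,(\tau+1)^t\exp\big(2c\tau\sqrt t+2ct-\eta\bar p\kappa\tau t\big).
$$
This is finite once $\eta\bar p\kappa\tau>2c+\log(\tau+1)$.

If $\rho=1$, there is one epoch and one list, and $\varepsilon_t=0$. The sum is then at most $\sum_{j\ge1}e^{-\eta\bar p\ell\tau j}<\infty$.

In both cases, (19) is bounded uniformly in $k$ for every mode. The source is trackable. ∎
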